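# The Capacity of a Slowly Tiring Human Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We model a human operator as a noisy channel with finite alphabets. Its transition law depends on the operator's *utilization ratio*, an exponential average of past workload with rate $\alpha$ per channel use. We determine the Shannon capacity of this channel as $\alpha\to0$. For every law that is continuous in the utilization ratio, the capacity tends to the best rate at a steady pace, with or without feedback. Among averaging kernels with a density, only the exponential has this property for all channels. We then assume that the law is smooth, with fixed support and linearly independent rows, and that the best steady pace is a unique, nondegenerate interior maximum that uses every input. Under these assumptions we find the exact term of order $\alpha$. Without feedback, it is given by water-filling over the spectrum of the operator's schedule. With feedback, it is given by a maximization over one real variable. Examples show that feedback can strictly increase the capacity, and that the capacity can exceed the best steady rate.

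## I. Introduction

We ask how much information can pass through a human operator whose accuracy depends on how hard he or she has recently worked. The view of a person responding to stimuli as a noisy channel goes back at least to Hick [1]. By the Yerkes–Dodson law [2], this channel is at its best under an intermediate workload. We measure workload by the utilization ratio, which averages past work over about $1/\alpha$ channel uses. Each input therefore both carries information and changes the channel for many later inputs. The receiver is not told the utilization ratio.

Few capacity results are available for such use-dependent channels. For a Gaussian channel that heats up, [3] finds the capacity per unit cost and gives conditions for bounded capacity at high power. References [4], [5] schedule power under temperature effects, taking an instantaneous rate formula as given. Reference [6] counts binary sequences under a temperature limit, and [7] treats channels that wear out and fail. The survey [8] lists as open the closed-form capacity of channels whose Markov state is controlled by the input.

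Our starting point is the work of Bastopcu and Ulukus [9]. They schedule an operator under bounds on the utilization ratio, and they point out the analogy with use-dependent channels. Their reward is a prescribed function of processing time. We keep their dynamics and bounds, let the utilization ratio govern the operator's errors, and take reliable information as the reward. The optimality of a steady pace has a counterpart in the dynamical queue of Savla and Frazzoli [10].

Several of our tools are borrowed. Expansion in the inverse range of an exponential interaction comes from statistical mechanics [11], and our local coordinates are those of [12]. Converses based on a test output law are standard; see, e.g., [13]. For Gaussian channels with memory, water-filling appears in [14], and the Kalman filter structure of feedback capacity and its convex relaxation appear in [15], [16].

In this paper, we first show that the capacities without and with feedback tend to the same single-letter limit $G^*$, for finite alphabets and any continuous channel law (Theorem 1). For *regular* channels, which are those satisfying the further assumptions in the abstract, we prove
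$$C(\alpha)=G^*+c\,\alpha+o(\alpha),\qquad C_{\rm fb}(\alpha)=G^*+c_{\rm fb}\,\alpha+o(\alpha),$$
with explicit $c$ and $c_{\rm fb}$ (Theorems 2 and 3). The main difficulty is the converse, since an arbitrary code need not stay near any operating point. We show that every nearly optimal code does, and that its fluctuations obey the constraints of a linear Gaussian channel. When the best pace lies on a utilization bound, we obtain only the limit $G^*$.

## II. System Model and the Problem

In slot $i$, the operator receives an input $A_i$ from a finite set $\mathcal A$. Input $a$ has workload $b(a)\in[0,1]$. Some input has workload $0$ and some input has workload $1$. The utilization ratio follows the slotted form of the dynamics in [9],
$$x_{i+1}=x_i+\alpha\,(b(A_i)-x_i).\tag{1}$$
Given the past, the response $Y_i$ has law $W_{x_i}(\cdot|A_i)$ on a finite set $\mathcal Y$. We write $W_x^a=W_x(\cdot|a)$ and assume continuity in $x$.

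Codes start from a fixed state in $\mathcal X=[x_{min},x_{max}]$, where $0<x_{min}<x_{max}<1$, and must keep $x_i$ in $\mathcal X$ at all times. Let $C(\alpha)$ be the capacity in nats per slot under vanishing average error probability. Let $C_{\rm fb}(\alpha)$ be the capacity when $A_i$ may also depend on $Y^{i-1}$. The rate at the steady pace $x$, and the best such rate, are
$$G(x)=\max_{p:\,E_pb=x}I(p,W_x),\qquad G^*=\max_{x\in\mathcal X}G(x).\tag{2}$$

We delete outputs that never occur, and call the channel *regular* if the following hold.

* **(R1)** $W_x$ is infinitely differentiable in $x$, its support does not depend on $x$, and its rows are linearly independent for every $x$.
* **(R2)** $G$ has a unique maximizer $x^*$, which is interior to $\mathcal X$. The optimal input law $p$ at $x^*$ has full support, and $G''(x^*)<0$.

By (R1), mutual information has a negative definite Hessian in the input law. The implicit function theorem then shows that, near $x^*$, the function $G$, the optimal output law $Q_x$ and the Lagrange multiplier $\lambda(x)$ are smooth. They satisfy
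$$D(W_x^a\|Q_x)=G(x)+\lambda(x)(b(a)-x)\quad\text{for all }a.\tag{3}$$
We write $Q=Q_{x^*}$, $G''=G''(x^*)$ and $\lambda'=\lambda'(x^*)$.

Let the vectors $\varphi(a)$ and $\psi(y)$ list orthonormal bases of the zero-mean functions in $L^2(p)$ and $L^2(Q)$. With derivatives taken at $x^*$, define $\beta,H,\mu,\chi$ by
$$\begin{aligned}b(a)-x^*&=\beta^T\varphi(a),&\sum_yW_{x^*}(y|a)\psi(y)&=H\varphi(a),\\ \mu&=\partial_x\sum_{a,y}p(a)W_x(y|a)\psi(y),&\chi&=\partial_x\sum_yQ_x(y)\psi(y).\end{aligned}$$
The matrix $H$ is injective by (R1). Put $H^+=(H^TH)^{-1}H^T$ and
$$\sigma=|\beta|,\qquad \Sigma=I-HH^T,\qquad g=(H^+)^T\beta,\qquad \nu=\lambda'\beta+H^T\chi.\tag{4}$$
Here $\Sigma$ is the mean conditional covariance of $\psi(Y)$ given the input, and $x^*+g^T\psi(Y)$ is an unbiased estimate of the workload. We have
$$\chi-\mu\in\operatorname{range}H,\qquad g^T(\chi-\mu)=1,\qquad \mu\in\operatorname{range}\Sigma.\tag{5}$$
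The first two facts follow by differentiating the optimal input law, whose mean workload is $x$. For the third, if $\Sigma z=0$, then $z^T\psi$ is constant on the support of each row of $W_x$, so $z^T\mu=0$.

## III. Structure of the Optimal Codes

In this section, we identify the properties of nearly optimal codes. We write $f\lesssim f_1$ if $f$ is at most a constant times $f_1$. Unless stated otherwise, constants do not depend on $\alpha$, on the blocklength, or on the parameters $T,m$ below.

We use the Donsker–Varadhan formula $D(P\|R)=\sup_f\{E_Pf-\ln E_Re^f\}$, where $f$ ranges over bounded Lipschitz functions [17]. We also use the lower semicontinuity of $D$ under weak convergence, and the bound
$$P(\mathcal E)\le\frac{D(P\|R)+\ln2}{\ln(1/R(\mathcal E))}.\tag{6}$$

A *strategy* of length $n$ is a random variable $M$ that determines $x_1$ and the inputs, and keeps the state in $\mathcal X$. With feedback, $M$ determines the maps from past outputs to inputs. The first lemma turns strategies into codes.

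**Lemma 1.** *Let $\mathcal S\subset\mathcal X$ be an interval of length at least $\alpha$, and let $h$ be bounded on $\mathcal S$. Suppose that for every $x\in\mathcal S$ we have a strategy of length $n$ that starts at $x$ and ends in $\mathcal S$. Then the rate*
$$\frac1n\inf_{x\in\mathcal S}\{I(M;Y^n)+h(x)-Eh(x_{n+1})\}$$
*is achievable. No feedback is needed if the strategies use none.*

**Proof:** First steer the state into $\mathcal S$ by working or resting. Give each message an independent random seed for each block. The seed and the current state $x$ select a realization of $M$. For each message, the decoder reconstructs the states that this message would produce and adds the block information densities $\ln[P_x(Y^n|M)/P_x(Y^n)]$.

For a wrong message, the exponential of this sum has mean at most one, so the sum exceeds $t$ with probability at most $e^{-t}$. For the true message, each term has conditional mean $I(M;Y^n)$. Its conditional variance is bounded because $\mathcal Y^n$ is finite. The terms in $h$ telescope. The law of large numbers for martingales and threshold decoding give the claim. ∎

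The next lemma extends (3) to all of $\mathcal X$ as an inequality.

**Lemma 2.** *For every $\eta>0$, there are smooth $Q_x>0$, $\lambda(x)$ and $\tilde G(x)\le G^*+\eta$ on $\mathcal X$ such that*
$$D(W_x^a\|Q_x)\le\tilde G(x)+\lambda(x)(b(a)-x)\quad\text{for all }a.\tag{7}$$
*For a regular channel, they can be chosen to agree with (3) near $x^*$ and to satisfy $(x-x^*)^2\lesssim G^*-\tilde G(x)$.*

**Proof:** Every $z\in\mathcal X$ is interior to the range of mean workloads. Hence the optimality conditions for (2) give an output law and a multiplier satisfying (7) at $x=z$, with constant $G(z)$. Mix this law slightly with the uniform law. By continuity, (7) then holds near $z$ with a constant arbitrarily close to $G(z)$. Combine finitely many such choices by a smooth partition of unity, using the convexity of $D$. For a regular channel, use (3) near $x^*$ and constants below $G^*$ elsewhere. ∎

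The last term of (7) nearly telescopes, because (1) gives, for smooth $f$,
$$f'(x_i)(b(A_i)-x_i)=\frac{f(x_{i+1})-f(x_i)}{\alpha}-\frac\alpha2f''(x_i)(b(A_i)-x_i)^2+O(\alpha^2).\tag{8}$$

For the rest of this section, the channel is regular. Put $e_i=x_i-x^*$ and $\Theta=(e_1^2+e_{n+1}^2)/\alpha$. Let $\ell(a,x,z)=\sum_yW_x(y|a)\ln[Q_x(y)/Q_z(y)]$. At $x=z=x^*$,
$$\partial_x\ell=\chi^TH\varphi(a),\qquad E_p\,\partial_x^2\ell=2\mu^T\chi-|\chi|^2.\tag{9}$$
We define the *excess* of a strategy as
$$J=I(M;Y^n)-nG^*-\frac{\lambda(x^*)}{\alpha}E(x_{n+1}-x_1)=\sum_iE\,r(A_i,x_i)-D(P_{Y^n}\|Q^n),\tag{10}$$
where $r(a,x)=D(W_x^a\|Q)-G^*-\lambda(x^*)(b(a)-x)$. By (3) and (9), at $x^*$ we have $r=0$ and $\partial_xr=\nu^T\varphi(a)$. Also, $r_2:=E_p\partial_x^2r=G''-2\lambda'+2\mu^T\chi-|\chi|^2$. For complex $u,\xi$ and $o=Hu+\mu\xi$, it follows that
$$\begin{aligned}\mathcal R(u,\xi)&:=\operatorname{Re}(\bar\xi\,\nu^Tu)+\tfrac12r_2|\xi|^2\\&=\lambda'\operatorname{Re}[\bar\xi(\beta^Tu-\xi)]+\tfrac12\big(|o|^2-|o-\chi\xi|^2-|G''||\xi|^2\big).\end{aligned}\tag{11}$$

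We now give the receiver a weak view of the state, $U_i=\Gamma x_i+N_i$. Here $0<\Gamma\le1$ and the $N_i$ are independent standard Gaussians. Let $E_i$ denote expectation given $(Y^{i-1},U^{i-1})$, and let $q_i$ be the corresponding conditional law of $Y_i$. Define
$$\hat x_i=E_ix_i,\quad d_i=x_i-\hat x_i,\quad s_i=E_id_i^2,\quad\gamma_i=E_i[d_i\varphi(A_i)],\quad\iota_i=\hat x_{i+1}-E_ix_{i+1}.$$
The following lemma states that this view lets the receiver track the state under any strategy. It also shows that a strategy pays for every departure from $x^*$.

**Lemma 3.** *Every strategy, with or without feedback, satisfies*
$$\sum_iE(s_i^2+|\gamma_i|^2+\iota_i^2)\lesssim n\alpha^2+Ee_1^2,\tag{12}$$
$$I(M;Y^n)\le\sum_iE\Big[\tilde G(x_i)+\lambda(x_i)(b(A_i)-x_i)+\ell(A_i,x_i,\hat x_i)+\tfrac{\Gamma^2}2s_i-D(q_i\|Q_{\hat x_i})\Big],\tag{13}$$
$$J+c_0\sum_iE[e_i^2+D(q_i\|Q)]\lesssim n\alpha+E\Theta.\tag{14}$$
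*Here $c_0>0$, and the constants may depend on $\Gamma$. Moreover, $D(P_{Y^n}\|Q^n)\le\sum_iED(q_i\|Q)$.*

**Proof:** Let $\tilde b_i=b(A_i)-E_ib(A_i)$. Then $(1-\alpha)d_i+\alpha\tilde b_i=d_{i+1}+\iota_i$, and the two terms on the right are orthogonal. Hence
$$E\iota_i^2=(1-\alpha)^2Es_i-Es_{i+1}+2\alpha(1-\alpha)\beta^TE\gamma_i+\alpha^2E\tilde b_i^2.\tag{15}$$
Since $d_{i+1}$ is orthogonal to all functions of $(Y^i,U^i)$,
$$E_i[\iota_iU_i]=\Gamma(s_i+O(\alpha)),\qquad E_i[\iota_i\psi(Y_i)]=H(\hat x_i)\gamma_i+O(s_i+\alpha).$$
Here $H(x)$ is the coefficient of $\varphi(a)$ in $\sum_yW_x(y|a)\psi(y)$. It is injective by (R1), uniformly on the compact set $\mathcal X$. The Cauchy–Schwarz inequality gives $s_i^2+|\gamma_i|^2\lesssim E_i\iota_i^2+\alpha^2$. Summing (15) gives $\sum E\iota_i^2\lesssim Ee_1^2+n\alpha^2+\alpha\sum E|\gamma_i|$. Absorbing the last sum by Young's inequality proves (12).

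For (13), apply the chain rule to $I(M;Y^n,U^n)$. Given $M$ and the past, $Y_i$ and $U_i$ are independent. The observation $U_i$ contributes at most $\Gamma^2s_i/2$, and $Y_i$ contributes $E_iD(W_{x_i}^{A_i}\|Q_{\hat x_i})-D(q_i\|Q_{\hat x_i})$. Now use (7).

Taylor's formula gives $|E_i\ell(A_i,x_i,\hat x_i)|\lesssim|\gamma_i|+s_i$, and (12) gives $\sum E(|\gamma_i|+s_i)\lesssim n\alpha+E\Theta$. By (8), the terms in $\lambda(x_i)$ add up to $\lambda(x^*)(x_{n+1}-x_1)/\alpha+O(n\alpha+\Theta)$. By Pinsker's inequality,
$$D(q_i\|Q)\lesssim|q_i-Q|^2\lesssim D(q_i\|Q_{\hat x_i})+E_ie_i^2.$$
Together with Lemma 2, these bounds turn (13) into (14). The last claim follows from the chain rule and convexity. ∎

From now on, blocks have length $n=\lceil T/\alpha\rceil$ with $T\ge1$. The $k$th Fourier coefficient of a sequence $f_i$ is $n^{-1/2}\sum_{i=1}^nf_ie^{-2\pi jki/n}$, where $j=\sqrt{-1}$. Let $u_k,v_k,\xi_k$ be the coefficients of $\varphi(A_i),\psi(Y_i),e_i$. Put
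$$K(\omega)=\frac1{1+j\omega},\qquad\omega_k=\frac{2\pi k}T,\qquad K_k=K(\omega_k),\qquad\Delta=\frac{e_{n+1}-e_1}{\sqrt\alpha}.$$
Note that $\sum_k|K_k|^2\lesssim T$. Let $\mathcal N$ denote the law of the coefficients of real standard white Gaussian noise. We call a quantity *negligible* if it tends to zero in probability as $\alpha\to0$ and then $m\to\infty$, with $T$ fixed.

The next lemma states that, without feedback, the channel acts on these coefficients as a linear Gaussian channel.

**Lemma 4.** *Fix $T$. Consider strategies without feedback for which $E\Theta+\sum Ee_i^2+D(P_{Y^n}\|Q^n)$ stays bounded as $\alpha\to0$.*

*(a) The variables $\Delta,u_k,v_k,\xi_k$ are tight, and every joint limit in law satisfies*
$$\xi_k=K_k(\beta^Tu_k-\Delta/\sqrt T),\qquad v_k=Hu_k+\mu\xi_k+\Sigma^{1/2}z_k,\tag{16}$$
*where $(z_k)\sim\mathcal N$ is independent of $(\Delta,u)$. The same holds for any centered vector function of $(A_i,Y_i)$ in place of $\psi$, with its own $H$, $\mu$ and mean conditional covariance $\Sigma$.*

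*(b) Let $f(a,x)$ be smooth, with $f=0$ and $\partial_xf=\theta^T\varphi(a)$ at $x^*$. Then, up to a negligible term,*
$$\sum_if(A_i,x_i)=\sum_{|k|\le m}\Big[\operatorname{Re}(\bar\xi_k\theta^Tu_k)+\tfrac12E_p[\partial_x^2f]\,|\xi_k|^2\Big]-\frac T2\theta^T\beta.\tag{17}$$

**Proof:** Constants in this proof may depend on $T$. Transforming (1) gives exactly
$$\xi_k=K_k^{\alpha}\big(\beta^Tu_k-\Delta/\sqrt{\alpha n}\big),\qquad K_k^\alpha=\frac{\alpha}{e^{2\pi jk/n}-1+\alpha}\to K_k.$$
Let $w$ and $\tilde w$ be the matrices with rows $\varphi(A_i)^T$ and $(H^+\psi(Y_i))^T$. Then $\tilde w=w+w'+w''$, where $\|w'\|\lesssim\|e\|$, and where the rows of $w''$ are bounded, centered and independent given $M$. All matrix norms here are Frobenius norms.

The $v_k$ are tight under $Q^n$, hence tight by (6). The decomposition of $\tilde w$ then shows that the $u_k$ are tight. Consequently, for every function $f_0$ on $\mathcal A$ and every $k$,
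$$\frac1n\sum_if_0(A_i)e^{-2\pi jki/n}\to E_p[f_0]\,1\{k=0\}\quad\text{in probability}.\tag{18}$$
Also $\max_i|e_i|\to0$ in probability, since $|e_{i+1}-e_i|\le\alpha$ and $\|e\|$ is tight.

We next control the high frequencies. Let $\mathcal K$ be the real circulant matrix with eigenvalues $K_k^\alpha$ for $|k|>m$, and zero otherwise, where $-n/2<k\le n/2$. Let $\mathbf k$ be its last column divided by $\sqrt\alpha$. The high-frequency part of $e$ is $e^\perp=\mathcal Kw\beta-\Delta\mathbf k$. Since $|K_k^\alpha|\lesssim1/|k|$, we have $\|\mathcal K\|^2+|\mathbf k|^2\lesssim1/m$. Moreover,
$$\sum_kK_k^\alpha=\frac{n\alpha(1-\alpha)^{n-1}}{1-(1-\alpha)^n}\to\frac T{e^T-1},\qquad\sum_{|k|\le m}K_k\to\frac T2\coth\frac T2.$$
Hence $\operatorname{tr}\mathcal K\to-T/2$.

Let $\mathcal K_0$ be $\mathcal K$ with its diagonal removed. We claim that $\mathcal K_0w$, $\mathcal K_0^Tw$, $\mathbf k^Tw$ and $w^T\mathcal K_0w$ are negligible. With $\tilde w$ in place of $w$, each has second moment $O(1/m)$ under $Q^n$, and so is negligible by (6). The three linear expressions are also negligible for $w'$ and $w''$, hence for $w$. In the difference $\tilde w^T\mathcal K_0\tilde w-w^T\mathcal K_0w$, each term containing $w'$ is at most $\|w'\|$ times a negligible quantity. The other terms have conditional second moment $O(\|\mathcal K_0w\|^2+\|\mathcal K_0^Tw\|^2+\|\mathcal K_0\|^2)$. This proves the claim.

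By (18), $w^Tw/n\to I$. Therefore $\|e^\perp\|$ and $\sum_ie_i^\perp\theta^T\varphi(A_i)+\frac T2\theta^T\beta$ are negligible.

Now expand $f$ to second order. The remainder is $O(\|e\|^2\max|e_i|)$. In the quadratic term, replace $e$ by $e-e^\perp$ and then use (18) to replace $\partial_x^2f$ by its mean. Parseval's identity gives (17). The same two replacements show that $E[v_k|M]-Hu_k-\mu\xi_k\to0$ in probability. By (18), the conditional covariances of the $v_k$ tend to those in (16). The conditional Lindeberg theorem gives (a), and the argument applies to any function of $(A_i,Y_i)$. ∎

For $f=r$, the right side of (17) is
$$\Psi_m=\sum_{|k|\le m}\mathcal R(u_k,\xi_k)-\frac T2\nu^T\beta.$$

Lower semicontinuity bounds the divergence in (10) from below. Achievability needs the opposite bound, which the next lemma provides. Let $\Pi=p\times W_{x^*}$. Let $\zeta_k$ be the coefficients of an orthonormal basis of the zero-mean functions in $L^2(\Pi)$, evaluated at $(A_i,Y_i)$. Below, $u$, $v$ and $\zeta$ collect the coefficients with $|k|\le m$.

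**Lemma 5.** *Suppose that $D(P_{A^nY^n}\|\Pi^n)$ is bounded, and that $\zeta$ and $v$ have limit laws $P_\zeta$ and $P_v$. Then, with or without feedback,*
$$\limsup D(P_{Y^n}\|Q^n)\le D(P_v\|\mathcal N)+\limsup D(P_{A^nY^n}\|\Pi^n)-D(P_\zeta\|\mathcal N).$$

**Proof:** Choose the basis to be $(\psi,\psi')$, where $\psi'$ has zero conditional mean given $y$. Thus $\zeta=(v,v')$. For bounded Lipschitz $f$, the chain rule and the Donsker–Varadhan formula give
$$D(P_{A^nY^n}\|\Pi^n)-D(P_{Y^n}\|Q^n)\ge Ef(v,v')-E\ln E_{\Pi^n}[e^{f(v,v')}|Y^n].$$
Under $\Pi^n$ and given $Y^n$, the vector $v'$ is a sum of independent centered terms of size $O(n^{-1/2})$. Its covariance tends to that of $\mathcal N$ in $Q^n$-probability, and hence in $P_{Y^n}$-probability by (6). By the Lindeberg theorem, the right side tends to $Ef-E\ln\int e^{f(v,\cdot)}d\mathcal N$. Apply Jensen's inequality and take the supremum over $f$. The resulting lower bound is $D(P_\zeta\|P_v\times\mathcal N)=D(P_\zeta\|\mathcal N)-D(P_v\|\mathcal N)$. ∎

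We will evaluate $D(P_\zeta\|\mathcal N)$ in the basis $(\varphi,\varphi')$, where $\varphi'$ has zero conditional mean given $a$. For $\varphi'$, the parameters in (16) are $H=0$, $\Sigma=I$ and a vector $\mu'$. By Parseval's identity, $|\mu'|^2$ is the Fisher information $E_p\,\partial_x^2D(W_x^a\|W_{x^*}^a)$.

We now solve the Gaussian problem at each frequency. With $K=K(\omega)$ and a Hermitian matrix $S\succeq0$, define
$$\begin{aligned}H_\omega&=H+K\mu\beta^T,\qquad X=\Sigma+H_\omega SH_\omega^*,\\B_\omega&=(H_\omega-K\chi\beta^T)^*(H_\omega-K\chi\beta^T)+|G''||K|^2\beta\beta^T,\\F(\omega,S)&=\ln\det X-\operatorname{tr}(B_\omega S)+\operatorname{tr}(H^TH).\end{aligned}\tag{19}$$
The end effects of a block are controlled by the quadratic form
$$\mathcal Q(u)=\frac1T\Big|\sum_{|k|\le m}\bar K_k\nu^Tu_k\Big|^2+\sum_{|k|\le m}|K_k|^2|u_k|^2,$$
which has operator norm $O(1)$ and trace $O(T)$.

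**Lemma 6.** *(a) The maximum $F(\omega)=\max_{S\succeq0}F(\omega,S)$ is attained at some $S_\omega=\overline{S_{-\omega}}$ and is continuous in $\omega$. Uniformly for $S$ on the segment from $I$ to $S_\omega$,*
$$S=I+O(|K|),\qquad X^{-1}=I+O(|K|),\qquad F(\omega,S)=O(|K|^2).$$

*(b) Choose $S_k=\overline{S_{-k}}$ on the segment for $\omega_k$. Let $X_k$ be the corresponding $X$, and let $\Lambda_k$ be the gradient of $F(\omega_k,\cdot)$ at $S_k$. Let $\mathcal N_X$ be the law $\mathcal N$ rescaled to have covariances $X_k$, and put $\mathcal L=\ln(d\mathcal N_X/d\mathcal N)$. Then $\Lambda_k=O(|K_k|)$. If (16) holds with $E\Delta^2\lesssim\sqrt T$ and $E\mathcal Q(u)\lesssim T$, then*
$$E[\Psi_m-\mathcal L(v)]=\frac12\sum_{|k|\le m}\Big[F(\omega_k,S_k)+\operatorname{tr}\Lambda_k(Eu_ku_k^*-S_k)\Big]-\frac T2\nu^T\beta+O(T^{3/4}).\tag{20}$$

**Proof:** The values of $K$, together with $0$, form a compact circle. If $u^*B_\omega u=0$, then $K\beta^Tu=0$, so $Hu=0$ and $u=0$. Thus $B_\omega$ is uniformly positive definite. So is $\Sigma+H_\omega H_\omega^*$, because by (5) $H_\omega^*$ agrees with $H^T$ on the kernel of $\Sigma$. It follows that maximizers exist and are bounded, that their $\det X$ is bounded below, and that $F$ is continuous. Conjugation and concavity allow the symmetric choice.

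Put $R_\omega=H_\omega^*H_\omega-B_\omega$. If $\xi=K\beta^Tu$, then $\beta^Tu-\xi=j\omega\xi$. Hence (11) gives $u^*R_\omega u=2\mathcal R(u,K\beta^Tu)$. Therefore $R_\omega=O(|K|)$, and $\operatorname{tr}R_\omega=O(|K|^2)$ because $\operatorname{Re}K=|K|^2$. Also,
$$F(\omega,S)=\operatorname{tr}(R_\omega S)-\operatorname{tr}(X-I)+\ln\det X.$$
At $K=0$, this concave function has a nondegenerate maximum at $S=I$. The implicit function theorem gives $S_\omega=I+O(|K|)$, and the display then gives $F(\omega,S)=O(|K|^2)$. This proves (a).

For (b), put $\Xi_k=I-X_k^{-1}=O(|K_k|)$. Then
$$\mathcal L(v)=\tfrac12\sum_k(v_k^*\Xi_kv_k-\ln\det X_k),\qquad\Lambda_k=R_{\omega_k}-H_{\omega_k}^*\Xi_kH_{\omega_k}.$$
If $\Delta=0$, substituting (16) and using $\operatorname{tr}(\Xi_kX_k)=\operatorname{tr}(X_k-I)$ gives (20) with no error. In general, $\xi_k$ is shifted by $\epsilon_k=-K_k\Delta/\sqrt T$, and $\sum|\epsilon_k|^2\lesssim\Delta^2$. Given $(\Delta,u)$, this changes the conditional mean by
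$$\operatorname{Re}\sum_k\bar\epsilon_k\nu^Tu_k+O\Big(\sum_k\big(|\epsilon_k||K_k||u_k|+|\epsilon_k|^2\big)\Big)=O\big(|\Delta|\mathcal Q(u)^{1/2}+\Delta^2\big).$$
Its expectation is $O(T^{3/4})$. ∎

Finally, we consider long codes with feedback. We call a family of codes *good* if their lengths satisfy $N\ge\alpha^{-3}$ and $I(M;Y^N)\ge N(G^*-O(\alpha))$. Write $\langle f_i\rangle=N^{-1}\sum_iEf_i$. By Lemma 3, good codes satisfy
$$\langle e_i^2+D(q_i\|Q)\rangle\lesssim\alpha,\qquad\langle s_i^2+|\gamma_i|^2+\iota_i^2\rangle\lesssim\alpha^2.\tag{21}$$
In particular, since $H$ is injective, the conditional law of $A_i$ tends to $p$ on average. The last lemma states that the receiver's uncertainty about the state enters only through two moments.

**Lemma 7.** *Fix $\Gamma$. Take good codes, along a subsequence on which $\langle s_i\rangle/\alpha\to s$ and $\langle\gamma_i\rangle/\alpha\to\gamma$. For every smooth $f(a,x,z)$,*
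$$\frac1\alpha\langle f(A_i,x_i,\hat x_i)-f(A_i,\hat x_i,\hat x_i)\rangle\to\gamma^TE_p[\varphi\,\partial_xf]+\frac s2E_p[\partial_x^2f],$$
*where the derivatives are taken at $x=z=x^*$.*

**Proof:** Expand to second order in $d_i$. By (21) and the Cauchy–Schwarz inequality, moving the point of differentiation from $\hat x_i$ to $x^*$ costs $O(\alpha^{3/2})$. It remains to show that $\langle|d_i|^3\rangle$ and $\langle d_i^2\varphi(A_i)\rangle$ are $o(\alpha)$.

The average of the last $\lceil\alpha^{-2/3}\rceil$ values of $U/\Gamma$ estimates $x_i$ with error $O(\alpha^{1/3})$ in every $L^k$, $k<\infty$. For smaller $i$, the fixed state $x_1$ does the same. Conditional expectation contracts $L^k$, so $d_i$ obeys the same bound. Hence $P(|d_i|>\alpha^{0.3})$ is smaller than any power of $\alpha$. Since $\langle d_i^2\rangle\lesssim\alpha$, we obtain
$$\langle|d_i|^3\rangle\lesssim\alpha^{1.3},\qquad\langle d_i^4\rangle\lesssim\alpha^{1.6}.$$

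Let $l=\lceil\alpha^{-0.45}\rceil$, and let $\bar\varphi_i$ be the average of $\varphi(A_i),\dots,\varphi(A_{i+l-1})$. End effects are $O(l/N)=o(\alpha^2)$. We have $|d_{i+1}-d_i|\le2\alpha+|\iota_i|$. By (21), shifting the index of $d_i$ therefore gives
$$\langle d_i^2\varphi(A_i)\rangle=\langle d_i^2\bar\varphi_i\rangle+O(\sqrt\alpha\cdot\alpha l)=\langle d_i^2\bar\varphi_i\rangle+o(\alpha).$$
Now $H\varphi(A_i)$ equals $E_i\psi(Y_i)+O(|e_i|)$ plus the difference of the two martingale difference sequences $\psi(Y_i)-E_i\psi(Y_i)$ and $\psi(Y_i)-E[\psi(Y_i)|A_i,x_i]$. Thus $\langle|\bar\varphi_i|^2\rangle\lesssim1/l+\alpha$. Finally, $|\langle d_i^2\bar\varphi_i\rangle|\lesssim\alpha^{0.8}\alpha^{0.225}=o(\alpha)$. ∎

## IV. The Capacity

We begin with the leading term, which needs no regularity. Part (b) shows that it depends on the exponential form of (1).

**Theorem 1.** *(a) For finite alphabets and every continuous $W_x$, both $C(\alpha)$ and $C_{\rm fb}(\alpha)$ tend to $G^*$ as $\alpha\to0$.*

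*(b) Let $k$ be a probability density on $(0,\infty)$ that is not exponential. Replace (1) by $x_i=\sum_{l\ge1}b(A_{i-l})\int_{(l-1)\alpha}^{l\alpha}k$, with workloads before slot $1$ equal to the midpoint $x^\circ$ of $\mathcal X$. Then some continuous channel with four inputs has $\liminf C(\alpha)>G^*$.*

**Proof:** (a) For the converse, record the state every $\lceil\alpha^{-1/2}\rceil$ slots on a grid of mesh $\sqrt\alpha$ in $\mathcal X$. Let $z_i$ be the latest record at time $i$, so that $|z_i-x_i|\lesssim\sqrt\alpha$. Use as test output law the uniform mixture of $\prod_iQ_{z_i}$ over all possible records. For long codes, with or without feedback, this gives
$$I(M;Y^N)\le\sum_iED(W_{x_i}^{A_i}\|Q_{x_i})+O\big(N\sqrt\alpha\ln(1/\alpha)\big).$$
By (7), (8) and Fano's inequality, $\limsup C_{\rm fb}(\alpha)\le G^*+\eta$ for every $\eta>0$.

For achievability, take a rational input law whose mean workload $z$ is interior to $\mathcal X$ and whose mutual information over $W_z$ is close to $G^*$. Use blocks of a fixed length $l$, drawn uniformly with this composition. Such a block maps the interval $|x-z|\le l\alpha$ into itself and moves the state by at most $l\alpha$. Apply Lemma 1, let $\alpha\to0$, and then let $l\to\infty$.

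(b) Let $\hat k$ be the Fourier transform of $k$, and put $\Upsilon=1/\hat k-1$ near zero. Suppose that $\sum_l\Upsilon(\omega_l)=0$ for all small triples with $\omega_1+\omega_2+\omega_3=0$. Then $\Upsilon$ is continuous, additive and conjugate symmetric, so $\Upsilon(\omega)=ja\omega$ with $a$ real. The function $(1+ja\omega)\hat k(\omega)-1$ is analytic in the lower half-plane and vanishes on a boundary interval. It therefore vanishes identically, and $k$ is exponential.

Hence some triple has a nonzero sum. Perturb it so that the $|\omega_l|$ are nonzero and none is twice another. Put
$$\phi(t)=\operatorname{Re}\sum_le^{j(\omega_lt+\theta_l)},\qquad\phi_1(t)=\operatorname{Re}\sum_l\Upsilon(\omega_l)e^{j(\omega_lt+\theta_l)}.$$
The time average of $\phi^2\phi_1$ is $\frac12\operatorname{Re}[e^{j\sum\theta_l}\sum_l\Upsilon(\omega_l)]$. Choose the phases to make it positive.

For small $\varepsilon$, the workload $x^\circ+\varepsilon(\phi+\phi_1)$ keeps the state inside $\mathcal X$ and produces the state $x^\circ+\varepsilon\phi$ after a transient. Sample this workload at times $\alpha i$ and make it binary by rounding its partial sums. By summation by parts, this changes the state by $o(1)$, uniformly in time.

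Now let the inputs be pairs consisting of a workload $b\in\{0,1\}$ and a data bit. The bit is delivered with probability $\frac12+\eta(x-x^\circ)^2(b-x)$ and is erased otherwise. At any steady pace half of the bits are delivered, and the erasure flag carries $O(\eta^2)$ nats. Thus $G^*=\frac12\ln2+O(\eta^2)$. The schedule above gives an erasure channel whose mean delivery probability exceeds $\frac12$ by a fixed positive multiple of $\eta$. Take $\eta$ small. ∎

The next theorem gives the correction without feedback. The maximizer $S_\omega$ is the input spectrum that our codes approximate at frequency $\alpha\omega$.

**Theorem 2.** *For a regular channel, $C(\alpha)=G^*+c\,\alpha+o(\alpha)$, where, with $F$ as in (19),*
$$c=\frac1{4\pi}\int_{-\infty}^\infty\max_{S\succeq0}F(\omega,S)\,d\omega-\frac12\nu^T\beta.\tag{22}$$

**Proof:** By Lemma 6(a), uniformly in $m\ge T^2$,
$$\frac12\sum_{|k|\le m}F(\omega_k)-\frac T2\nu^T\beta=Tc+o(T)\quad\text{as }T\to\infty.\tag{23}$$

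*Achievability.* Fix $\eta\in(0,1)$ and a large $T$. Put $S_k=(1-\eta)S_{\omega_k}+\eta I$ for $|\omega_k|\le1/\eta$, and $S_k=I$ otherwise. By concavity and Lemma 6(a), using $F(\omega_k,S_k)$ in (23) loses $O(\eta T)$. Let $\mathsf P$ be the law of a path $Z$ on $[0,T]$ obtained from Brownian motion by rescaling the coefficients $T^{-1/2}\int e^{-j\omega_kt}dZ$ to have covariances $S_k$. Its density $f(u)$ relative to Wiener measure is a continuous function of finitely many coefficients.

Take $\mathcal S=\{x:|x-x^*|\le L_0\sqrt\alpha\}$. To bound the infimum in Lemma 1, it suffices to treat sequences of initial states for which $e_1/\sqrt\alpha$ converges, and we may pass to subsequences. Let $\mathcal E_0$ be the event that $x_{n+1}\in\mathcal S$ and that all partial sums of $\sqrt\alpha\,\varphi(A_i)$ have norm at most $L_1$. On $\mathcal E_0$ the state stays within $(L_0+2L_1)\sqrt\alpha$ of $x^*$.

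Under $\mathsf P$, the variable $\int_0^Te^{t-T}\beta^TdZ$ has variance $O(1)$. Hence we can choose $L_0$ independently of $T$, and then $L_1$, so that the limiting form of $\mathcal E_0$ has $\mathsf P$-probability above $1/2$. Let the input law be proportional to $f(u)1_{\mathcal E_0}p^n$. By Donsker's theorem, its normalizing constant exceeds $1/2$ for small $\alpha$.

This law has bounded $D(P_{A^nY^n}\|\Pi^n)$, so Lemma 4 applies. Choose $m\ge T^2$ so large that, with probability at least $1/2$, the error in (17) is at most one for both $r$ and $D(W_x^a\|W_{x^*}^a)$. Condition on this event. The resulting input law has density at most $4f(u)$. Its limit is dominated by $4\mathsf P$ and satisfies (16). By the chain rule,
$$\limsup D(P_{A^nY^n}\|\Pi^n)\le\ln4+E\ln f(u)+\tfrac12|\mu'|^2\sum_{|k|\le m}E|\xi_k|^2+1\le D(P_\zeta\|\mathcal N)+3.$$
Lemma 5 and (10) now give
$$\liminf J\ge E[\Psi_m-\mathcal L(v)]-D(P_v\|\mathcal N_X)-4.$$

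Under $\mathsf P$, the vectors $H_{\omega_k}u_k+\Sigma^{1/2}z_k$ have law $\mathcal N_X$. The term in $\Delta$ shifts them along $\mu\in\operatorname{range}\Sigma$. The chain rule and data processing give $D(P_v\|\mathcal N_X)\le\ln4+O(E\Delta^2)$. Domination gives $E\Delta^2\lesssim1$ and $E\mathcal Q(u)\lesssim T$.

The sum $\sum_k\operatorname{tr}\Lambda_k(u_ku_k^*-S_k)$ has mean zero and variance $O(T)$ under $\mathsf P$. Its mean under the limit law is therefore $O(\sqrt T)$. By (20) and (23), $\liminf J\ge T(c-O(\eta))-o(T)$. Apply Lemma 1 with $h(x)=\lambda(x^*)x/\alpha$. Then let $T\to\infty$ and $\eta\to0$.

*Converse.* Take $\Gamma=1$. By Fano's inequality, there are codes of length $N\ge\alpha^{-3}$ with $I(M;Y^N)\ge N(C(\alpha)-\alpha^2)$. They are good by the first part. Cut each code into blocks of length $n$. The excess is subadditive over blocks, because output entropy is. By (21), some offset of the cuts makes the average of $E\Theta$ over the blocks $O(1)$. Hence, for small $\alpha$,
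$$n(C(\alpha)-G^*)\le J^*+O(\sqrt T),\qquad J^*=\sup\{J-\sqrt T\,E\Theta\}.\tag{24}$$
The supremum is over strategies of length $n$ without feedback, with $M=(x_1,A^n)$. In particular, $J^*\ge-O(T)$. For large $T$, (14) shows that every strategy within $4$ of the supremum satisfies
$$\sqrt T\,E\Theta+\sum_iEe_i^2+D(P_{Y^n}\|Q^n)\lesssim T.\tag{25}$$

Take a strategy within $1$ of the supremum. By Lemma 4, there are $m\ge T^2$ and an event $\mathcal E$, determined by $M$ and of probability at least $1/2$, with two properties for all small $\alpha$. On $\mathcal E$, the error in (17) for $r$ is at most one. On $\mathcal E$, the variables $\Delta$ and $u_k$, $|k|\le m$, are bounded independently of $\alpha$.

Conditioning on the indicator of $\mathcal E$ lowers the mutual information by at most $\ln2$. The strategy conditioned on the complement of $\mathcal E$ has value at most $J^*$. Hence the strategy conditioned on $\mathcal E$ has value at least $J^*-2(1+\ln2)\ge J^*-4$, and it satisfies (25). Pass to a limit of these conditioned strategies. Bounded convergence and lower semicontinuity give
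$$\limsup J^*\le E\Psi_m-D(P_v\|\mathcal N)+5\le E[\Psi_m-\mathcal L(v)]+5,$$
where we now take $S_k=S_{\omega_k}$.

By (25), the limit satisfies $E\Delta^2\lesssim\sqrt T$ and $\sum E|\xi_k|^2+D(P_v\|\mathcal N)\lesssim T$. For a nonnegative quadratic form $\mathcal Q_0$ of operator norm at most one, the Donsker–Varadhan formula gives $E\mathcal Q_0(v)\le4D(P_v\|\mathcal N)+2\operatorname{tr}\mathcal Q_0$. Since $u_k=H^+(v_k-\mu\xi_k-\Sigma^{1/2}z_k)$, we obtain $E\mathcal Q(u)\lesssim T$.

Thus (20) applies. Its trace terms are nonpositive by the optimality of $S_k$. By (23), $\limsup J^*\le Tc+o(T)$. Let $T\to\infty$ in (24). ∎

With feedback, the transmitter can react to the receiver's error about the state. Let $\chi_\perp$ be the component of $\chi$ orthogonal to the range of $H$, and put
$$\kappa=\frac{\sqrt{|G''|}}{|g|},\qquad\delta=\chi-\chi_\perp-\kappa g,\qquad\varrho(s)=|g|^2-\sigma^2-2s\,g^T\chi-s^2|\chi_\perp|^2.$$
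Note that $\varrho(0)=g^T\Sigma g\ge0$.

**Theorem 3.** *For a regular channel, $C_{\rm fb}(\alpha)=G^*+c_{\rm fb}\,\alpha+o(\alpha)$, where*
$$c_{\rm fb}=-\frac{(\lambda'+\kappa)\sigma^2}2+\delta^T(g-H\beta)+\max_{s\ge0:\,\varrho(s)\ge0}\Big\{|\delta|\sqrt{\varrho(s)}+\frac s2\big(|\chi_\perp|^2-|\delta|^2\big)\Big\}.\tag{26}$$

**Proof:** For a vector $\gamma$ and $s\ge0$, put
$$L=H\beta+H\gamma+s\mu,\qquad\tau=\sigma^2+2\beta^T\gamma-2s,$$
$$\Phi(\gamma,s)=-\tfrac12\lambda'\sigma^2+\chi^T(L-H\beta)-\tfrac s2(|\chi|^2+|G''|)-\tfrac12\kappa\tau.$$
By (5), we can write $L=g+z+s\chi_\perp$, where $z$ ranges over the range of $H$ as $\gamma$ varies. Also $\tau=2g^TL-\sigma^2-2s\,g^T\chi$. Substitution gives
$$\tau-|L|^2=\varrho(s)-|z|^2,\qquad\Phi=-\tfrac12(\lambda'+\kappa)\sigma^2+\delta^T(g-H\beta+z)+\tfrac s2(|\chi_\perp|^2-|\delta|^2).$$
Thus $c_{\rm fb}$ is the maximum of $\Phi$ subject to $|L|^2\le\tau$, and we may impose equality in this constraint.

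The feasible $s$ are bounded unless $\chi_\perp=0$ and $g^T\chi\le0$. In that case $\delta\ne0$, and the objective in (26) decreases linearly for large $s$. Hence the maximum exists. It also changes by $o(1)$ if $\Gamma^2s/2$ is added to $\Phi$ and $\Gamma\to0$.

*Converse.* Take feedback codes with $N\ge\alpha^{-3}$ and $I(M;Y^N)\ge N(C_{\rm fb}(\alpha)-\alpha^2)$. They are good by Theorem 2. Fix $\Gamma$, and pass to a subsequence as in Lemma 7 that attains $\limsup(C_{\rm fb}(\alpha)-G^*)/\alpha$.

Averaging (15) gives $\langle\iota_i^2\rangle/\alpha^2\to\tau$. Lemma 7, applied to $(x-z)\sum_yW_x(y|a)\psi(y)$, gives
$$\frac1\alpha\langle\iota_i\psi(Y_i)\rangle=\frac1\alpha\big\langle((1-\alpha)d_i+\alpha\tilde b_i)\psi(Y_i)\big\rangle\to H\gamma+s\mu+H\beta=L.$$
Since $\langle\psi(Y_i)\psi(Y_i)^T\rangle\to I$, the Cauchy–Schwarz inequality yields $|L|^2\le\tau$.

We next bound the cost of keeping $\hat e_i=\hat x_i-x^*$ small. Fix a small $\eta>0$. Let $\theta$ be smooth and supported in $[-\eta,\eta]$, with $|\theta(t)|\le|t|$ everywhere and $\theta(t)=t$ near zero. By (8), $\langle\theta(e_i)(b(A_i)-x_i)\rangle/\alpha\to-\sigma^2/2$. Lemma 7 then gives
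$$\frac1\alpha\langle\theta(\hat e_i)(b(A_i)-\hat x_i)\rangle\to-\frac{\sigma^2}2-\beta^T\gamma+s=-\frac\tau2.\tag{27}$$

By (R1), there is a smooth family $g_x(y)$ with $\sum_yW_x(y|a)g_x(y)=b(a)$ and $g_{x^*}=x^*+g^T\psi$. For $|x-x^*|\le\eta$, its mean under $Q_x$ is $x$ and its variance is $|g|^2+O(\eta)$. The mean of $g_{\hat x_i}$ under $q_i$ is $E_ib(A_i)+O(|\gamma_i|+s_i)$. Use $-\kappa\theta(\hat e_i)g_{\hat x_i}$ as a test function in the Donsker–Varadhan formula. Since $\kappa^2|g|^2=|G''|$, we obtain
$$G^*-\tilde G(\hat x_i)+D(q_i\|Q_{\hat x_i})\ge-\kappa\theta(\hat e_i)(E_ib(A_i)-\hat x_i)-O(\eta)\big(\hat e_i^2+|\gamma_i|+s_i\big).$$
For $|\hat e_i|>\eta$, this holds because the left side is nonnegative. By (21) and (27), and since $\eta$ is arbitrary, the average of the left side is at least $\alpha\kappa\tau/2-o(\alpha)$.

The remaining terms of (13) follow from (8), (9) and Lemma 7:
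$$\begin{aligned}\alpha^{-1}\langle\tilde G(x_i)-\tilde G(\hat x_i)\rangle&\to-\tfrac s2|G''|,\\\alpha^{-1}\langle\lambda(x_i)(b(A_i)-x_i)\rangle&\to-\tfrac12\lambda'\sigma^2,\\\alpha^{-1}\langle\ell(A_i,x_i,\hat x_i)\rangle&\to\chi^T(L-H\beta)-\tfrac s2|\chi|^2.\end{aligned}$$
Hence $\limsup(C_{\rm fb}(\alpha)-G^*)/\alpha\le\Phi(\gamma,s)+\Gamma^2s/2$. Letting $\Gamma\to0$ proves the converse.

*Achievability.* Since $H^TH\preceq I$, the conditions $|g|=\sigma$, $|H\beta|=\sigma$ and $g=H\beta$ are equivalent. If they hold, then $\Sigma g=0$ and $g^T\chi=1$, so only $(\gamma,s)=(0,0)$ is feasible. We then put $f_1=0$. Otherwise $\varrho(0)>0$. We then choose $(\gamma,s)$ with $s>0$, $|L|^2=\tau$ and $\Phi$ arbitrarily close to $c_{\rm fb}$, and put $f_1=\gamma/s$.

Put $o_0=\chi-\kappa g$, $o_1=Hf_1+\mu$ and $\omega_0=\kappa|g|^2$. By (5), there is $f_0$ with $Hf_0+\mu=o_0$, and $\beta^Tf_0=1-\omega_0$. The transmitter keeps a variable $\check e_i$, starting from $\check e_1=e_1$. It draws $A_i$ from the law $p(a)(1+w_i^T\varphi(a))$, where
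$$w_i=f_0\check e_i+f_1(e_i-\check e_i),\qquad\check e_{i+1}=(1-\alpha\omega_0)\check e_i+\alpha L^T(\psi(Y_i)-o_0\check e_i).\tag{28}$$
If $|e_i|+|\check e_i|$ exceeds $\alpha^{1/3}$, it stops using (28) and steers toward $x^*$ for the rest of the block.

We use this strategy when $y=e_1/\sqrt\alpha$ satisfies $y^2\le T$. Fix $T$ and let $y$ converge. By the Azuma and Gronwall inequalities, the maximum of $(|e_i|+|\check e_i|)/\sqrt\alpha$ up to stopping has Gaussian tails, uniformly in $\alpha$. Stopping therefore affects none of the limits below, and the moments converge.

The increments are $O(\sqrt\alpha)$ after scaling, and their conditional means and covariances converge. By the diffusion approximation [18, Ch. 7, Thm. 4.1], $(e_i,\check e_i)/\sqrt\alpha$ and the partial sums of $\sqrt\alpha\,\psi(Y_i)$ converge, on the time scale $t=\alpha i$, to the solution of
$$\begin{aligned}d\xi&=(-\omega_0\check\xi+a_1\tilde\xi)\,dt+\beta^TdB,\\d\check\xi&=-\omega_0\check\xi\,dt+L^T(dV-o_0\check\xi\,dt),\\dV&=o\,dt+dB',\qquad o=o_0\check\xi+o_1\tilde\xi.\end{aligned}$$
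Here $\tilde\xi=\xi-\check\xi$ and $a_1=\beta^Tf_1-1$. The processes $B,B'$ are standard Brownian motions with $E[B'(t)B(t)^T]=tH$.

Jointly, the scaled partial sums of $(\varphi,\varphi')$ converge to a standard Brownian motion with drift $(w,\mu'\xi)$, where $w=f_0\check\xi+f_1\tilde\xi$. By the chain rule,
$$D(P_{A^nY^n}\|\Pi^n)\to\tfrac12E\int_0^T(|w|^2+|\mu'|^2\xi^2)\,dt.$$
By Girsanov's theorem, this is the divergence of that limit from Wiener measure. So Lemma 5, with $m\to\infty$, bounds $\limsup D(P_{Y^n}\|Q^n)$ by the divergence of $V$ from Wiener measure. The latter equals $\frac12\int E|\hat o|^2dt$, where $\hat o$ is the conditional mean of $o$ given the past of $V$ [19, Ch. 7]. Hence
$$\liminf J\ge\int_0^TE\big[\mathcal R(w,\xi)-\tfrac12|\hat o|^2\big]dt.\tag{29}$$

We evaluate (29) first for $y=0$. If $s=0$, then $\tilde\xi\equiv0$. Otherwise $\tilde\xi$ is an Ornstein–Uhlenbeck process with decay rate $L^To_1-a_1$ and noise intensity
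$$|L-H\beta|^2+\sigma^2-|H\beta|^2=2s(L^To_1-a_1)>0,$$
so its variance tends to $s$. Its conditional variance $\varsigma$ given the past of $V$ obeys the Kalman–Bucy equation [19, Ch. 10]
$$\dot\varsigma=2a_1\varsigma+\sigma^2-|H\beta+\varsigma o_1|^2,\qquad\varsigma(0)=0.$$
The right side is concave, positive at $0$, and zero at $s$. Thus $\varsigma\to s$, and the conditional mean of $\tilde\xi$ tends to zero in $L^2$. Consequently $E\check\xi\tilde\xi\to0$ and $E\check\xi^2\to\tau/(2\omega_0)$. Itô's formula gives $E[\xi(\beta^Tw-\xi)]\to-\sigma^2/2$. By (11), the integrand in (29) tends to
$$-\frac{\lambda'\sigma^2}2-\frac{\kappa^2|g|^2+|G''|}2\cdot\frac\tau{2\omega_0}+\frac s2\big(|o_1|^2-|o_1-\chi|^2-|G''|\big)=\Phi(\gamma,s).$$

A nonzero $y$ adds only a deterministic, exponentially decaying term to the processes. Hence, for $\eta\in(0,1)$, large $T$ and small $\alpha$,
$$J\ge T(\Phi-\eta)-c_1y^2,\qquad Ee_{n+1}^2/\alpha\le c_1+y^2/2,\tag{30}$$
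with $c_1$ independent of $T$.

It remains to treat initial states in $\mathcal S=\{x:|x-x^*|\le2\alpha^{1/3}\}$ with $y^2>T$. There we use $p^n$, conditioned on an event of probability at least $1/2$ on which the partial sums of $\sqrt\alpha\,\varphi(A_i)$ are bounded. The block then ends in $\mathcal S$, and $\sum Ee_i^2\lesssim T+y^2$. The sum $\sum e_i\nu^T\varphi(A_i)$ is a martingale under $p^n$, and $D(P_{Y^n}\|Q^n)\le\ln2+O(\sum Ee_i^2)$. So $J\ge-O(y^2)$, and (30) holds again after enlarging $c_1$.

Apply Lemma 1 with $h(x)=[\lambda(x^*)x+2c_1(x-x^*)^2]/\alpha$. It gives $n(C_{\rm fb}(\alpha)-G^*)\ge T(\Phi-\eta)-2c_1^2$. Let $\alpha\to0$, $T\to\infty$ and $\eta\to0$. ∎

When the operator only works or rests, as in [9], the water-filling has a closed form. In this case $H$ is a vector, and we take $\beta=\sigma$.

**Corollary 1.** *For a regular channel with two inputs, put $\rho=|H|$ and*
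$$\omega_0^2=\frac{\sigma^2|G''|}{\rho^2},\qquad\omega_1^2=\frac{\sigma^2}{\rho^2}\big[(1-\rho^2)|\chi|^2+(H^T\chi)^2\big].$$
*The optimal spectrum is*
$$S_\omega=\frac{1+\omega^2}{\rho^2}\Big[\frac1{\omega^2+\omega_0^2}-\frac{1-\rho^2}{\omega^2+\omega_1^2}\Big]^+.$$
*If $\omega_1^2\ge(1-\rho^2)\omega_0^2$, then*
$$c=\frac{\omega_1-\omega_0}2-\frac{(1-\rho^2)(\omega_1^2-\omega_0^2)}{4\omega_1}-\frac{\nu\sigma}2.$$

**Proof:** Here $\chi=\mu+H/\sigma$, so $H_\omega=K(j\omega H+\sigma\chi)$. Therefore
$$B_\omega=\rho^2|K|^2(\omega^2+\omega_0^2),\qquad\det X=1-\rho^2+S\rho^2|K|^2(\omega^2+\omega_1^2).$$
Maximizing over the scalar $S\ge0$ gives $S_\omega$. Under the stated condition, $F(\omega)=\ln\vartheta-(1-\rho^2)(1-1/\vartheta)$, where $\vartheta=(\omega^2+\omega_1^2)/(\omega^2+\omega_0^2)$. Integrate. ∎

## V. Numerical Results

We evaluate the formulas on two regular channels with inputs "rest" and "work". We use the bounds $x_{min}=0.4$ and $x_{max}=0.85$ from [9]. Both channels have $x^*=1/2$, $G^*=0.3681$ nats, $\sigma=1/2$, $\rho=0.8$ and $\nu=0$.

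In the first example, the operator is a binary symmetric channel with crossover probability $0.1+(x-\frac12)^2$. Errors thus grow under both low and high utilization. Here $\omega_0=1.6482$ and $\omega_1=1$, which give
$$c=-0.1696,\qquad c_{\rm fb}=-\tfrac12(\omega_0-1)\big(1-\sqrt{1-\rho^2}\big)^2=-0.0519.$$
The optimal spectrum is $0.013$ at zero frequency, so the schedule almost removes slow changes in workload. A flat spectrum would give $-0.2747$ in (22). Feedback removes about 69% of the loss that remains after water-filling. In particular, it strictly increases the capacity for all small $\alpha$.

In the second example, the crossover probability is fixed at $0.1$. In each slot, the receiver also sees a sign of fatigue, which appears independently with probability $x$. This sign carries no information at a steady pace, so $G^*$ is unchanged. Now $\omega_0=1$ and $\omega_1=1.25$, which give
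$$c=0.0845,\qquad c_{\rm fb}=0.125.$$
The transmitter signals through the utilization ratio itself, and the capacity exceeds the best steady rate for all small $\alpha$.

## References

[1] W. E. Hick, "On the rate of gain of information," *Quart. J. Exp. Psychol.*, vol. 4, 1952.

[2] R. M. Yerkes and J. D. Dodson, "The relation of strength of stimulus to rapidity of habit-formation," *J. Comp. Neurol. Psychol.*, vol. 18, 1908.

[3] T. Koch, A. Lapidoth, and P. P. Sotiriadis, "Channels that heat up," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, 2009.

[4] O. Ozel, S. Ulukus, and P. Grover, "Energy harvesting transmitters that heat up: Throughput maximization under temperature constraints," *IEEE Trans. Wireless Commun.*, 2016.

[5] A. Baknina, O. Ozel, and S. Ulukus, "Energy harvesting communications under explicit and implicit temperature constraints," *IEEE Trans. Wireless Commun.*, 2018.

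[6] Y. M. Chee, T. Etzion, K. A. S. Immink, T. T. Nguyen, V. K. Vu, J. H. Weber, and E. Yaakobi, "Thermal-aware communication," *IEEE Trans. Inf. Theory*, vol. 71, no. 6, 2025.

[7] T.-Y. Wu, L. R. Varshney, and V. Y. F. Tan, "On the throughput of channels that wear out," arXiv:1701.01474.

[8] V. Jog, R. J. La, M. Lin, and N. C. Martins, "Channels, remote estimation and queueing systems with a utilization-dependent component: A unifying survey of recent results," arXiv:1905.04362.

[9] M. Bastopcu and S. Ulukus, "Scheduling a human channel," arXiv:1812.03156.

[10] K. Savla and E. Frazzoli, "Maximally stabilizing task release control policy for a dynamical queue," arXiv:0909.3651.

[11] M. Kac, G. E. Uhlenbeck, and P. C. Hemmer, "On the van der Waals theory of the vapor-liquid equilibrium. I," *J. Math. Phys.*, vol. 4, 1963.

[12] S. Borade and L. Zheng, "Euclidean information theory," in *Proc. Int. Zurich Seminar on Communications*, 2008.

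[13] A. Thangaraj, "Dual capacity upper bounds for noisy runlength constrained channels," arXiv:1609.00189.

[14] W. Hirt and J. L. Massey, "Capacity of the discrete-time Gaussian channel with intersymbol interference," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[15] S. Yang, A. Kavčić, and S. Tatikonda, "On the feedback capacity of power-constrained Gaussian noise channels with memory," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[16] O. Sabag, V. Kostina, and B. Hassibi, "Feedback capacity of MIMO Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[17] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[18] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[19] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I: General Theory*, 2nd ed. Springer, 2001.
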